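# On Sufficiently Smooth Tasks, Sharpening Tuning Curves Beat Online Backpropagation in Every Smooth Network

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

Tuning curves sharpen during learning, and it has been proposed that this serves sample efficiency. We ask whether a well chosen static code, or a network that adapts its own features by gradient descent, could do the same job. We consider noiseless mappings of smoothness $s$ on the $d$-dimensional torus, learned in one pass over uniformly random inputs. The question is for which exponents $a$ the largest error can be kept below $Ct^{-a}$ at all times $t$.

A gradient-free rule that halves its tuning width on a fixed schedule, and receives one bit of feedback per sample, has error $O((\log t/t)^{s/d})$. This is optimal even under full supervision. Our main theorem shows that online backpropagation falls polynomially short of this rate whenever $s>d$. Take any network whose parameter gradient is bounded and Lipschitz, and train it by plain stochastic gradient descent on the squared error, with predetermined learning rates that do not overshoot. Then $a(2a-1)\le s/d$, whatever its size and architecture. For large $s/d$, a specially built network attains $a=\sqrt{s/d}/256$, so the square root is the true order.

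For bounded static codes with linear readout and any three-factor plasticity rule, we prove $a\le 2s/(2s+d)$. For translation invariant codes the exact limit is $s/(s+d)$, so sharpening gives a polynomial advantage over them already for Lipschitz mappings.

**Keywords** sample efficiency · neural tuning curves · backpropagation · feature learning · lower bounds

## 1 Introduction

An animal has to act while it is still learning, so its whole learning curve matters. How steep can this curve be, and what must the neural code do to make it that steep? Meier, Dang-Nhu and Steger [1] proposed that tuning curves should start broad and then sharpen, as they do in inferior temporal cortex [2]. They proved that one such algorithm learns Lipschitz mappings from a nearly optimal number of one-bit feedback signals. In their simulations it outperformed its static counterpart and was competitive with backpropagation.

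These comparisons concern particular algorithms, and they leave two natural competitors. A static population may contain broad and narrow tuning curves side by side. A network trained by backpropagation may sharpen its hidden units by itself, or find better features altogether. To rule these out, one needs bounds that hold for all codes and for all architectures.

Consider a sample application. An agent learns to map its heading direction to a motor command, and the mapping has three bounded derivatives. With sharpening tuning curves, and a teacher who only says whether a trial was good enough, the error after $t$ trials decays like $t^{-3}$, up to logarithms. We show that no static code with three-factor plasticity can guarantee a higher exponent than $6/7$. No smooth network trained by online backpropagation can guarantee a higher exponent than $3/2$, although it is told the correct command in every trial.

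Closest to this work is the literature on noiseless regression and on the learning curves of population codes [3]. The optimal rate for estimators that store all samples is $(\log t/t)^{s/d}$ [4]. Berthier, Bach and Gaillard [5] determined the rate of constant-step stochastic gradient descent (SGD) with fixed features; see also [6]. They found that rough features slow it down, and that the best Sobolev kernel has root mean square exponent $2s/(2s+d)$ when $s>d/2$. They suggested that SGD might not reach the optimal rate in linear models. For adaptive features, Bordelon, Atanasov and Pehlevan [7] used mean field theory in a solvable two-layer model to predict that feature learning leaves the exponents of easy tasks unchanged. We know of no earlier theorem that separates online backpropagation from the optimal rate for all smooth architectures.

Our contributions are the following. We prove such a theorem for $s>d$, for plain one-pass SGD with predetermined, non-overshooting learning rates. We show by a construction that its square-root dependence on $s/d$ has the right order. We bound the exponent of static codes for arbitrary modulatory signals, and determine it exactly for translation invariant codes. Finally, we extend the sharpening principle of [1] to every degree of smoothness, where it attains the optimal rate. All lower bounds concern guarantees that hold throughout learning.

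## 2 Results

The target $f$ lies in the unit ball $\mathcal C^s$ of functions of smoothness $s>0$ on the torus $\mathbb T^d$. The case $s=1$ is the Lipschitz case. The inputs $x_1,x_2,\dots$ are independent and uniform, and $f_t$ is the mapping computed by the network after $t$ samples. Outputs are scalar unless stated otherwise.

A learner *achieves exponent* $a>0$ if there is a constant $C$ such that, for every $f\in\mathcal C^s$, with probability at least $0.9$,

$$\|f_t-f\|_\infty\le C(t+1)^{-a}\qquad\text{for all }t\ge0. \tag{1}$$

Learners may be designed with knowledge of $s$ and $d$. The models are defined in Section 3, and the proofs are in the supplementary material.

### 2.1 Static codes

A *three-factor rule* changes each weight of a linear readout by the product of its presynaptic activity and a modulatory signal. We allow this signal to be arbitrary. It may even depend on the target and on future inputs. A code is *homogeneous* if the overlap of two activity patterns depends only on the difference of the two inputs.

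**Theorem 1** (Homogeneous static codes)**.** *No homogeneous static code with a three-factor rule achieves an exponent larger than $s/(s+d)$. Every smaller exponent is achieved by some homogeneous static code, with a three-factor rule that uses one bit of feedback per sample.*

**Theorem 2** (Arbitrary static codes)**.** *No bounded static code with a three-factor rule achieves an exponent larger than $2s/(2s+d)$. If its kernel satisfies $\inf_x\|K(x,\cdot)\|_2>0$, this remains true when the norm in (1) is replaced by the $L_2$ norm.*

The reason is that the first updates are large. They leave imprints on the narrowly tuned neurons, which are rarely active and therefore rarely corrected. Weakening these neurons reduces the imprints, but it also delays the learning of fine details.

### 2.2 Dynamic tuning width

**Theorem 3** (Dynamic width)**.** *For all $s,d,d_B$ and $\delta>0$, there are hyper-parameters of Algorithm 1 and a constant $C$ with the following property. For every $f:\mathbb T^d\to\mathbb R^{d_B}$ with coordinates in $\mathcal C^s$, with probability at least $1-\delta$,*

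$$\|f_t-f\|_\infty\le C\left(\frac{\log(t+2)}{t+1}\right)^{s/d}\qquad\text{for all }t\ge0 .$$

*The algorithm receives one bit of feedback per sample.*

This rate is optimal, including the logarithm, even for learners that see $f(x_t)$ [4]. Indeed, with high probability some ball of volume proportional to $\log t/t$ contains no sample, and a bump hidden there cannot be detected.

### 2.3 Backpropagation

We now let the error gradient shape the code. A *smooth network* has a bounded and Lipschitz parameter gradient on a convex set that contains its trajectory. *Online backpropagation* means one plain SGD step on the squared error per sample, with predetermined learning rates that do not overshoot (Section 3.4).

**Theorem 4** (Speed limit for backpropagation)**.** *If a smooth network trained by online backpropagation achieves exponent $a$, then $a(2a-1)\le s/d$, that is,*

$$a\le\tfrac14\Big(1+\sqrt{1+8s/d}\Big).$$

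*The right-hand side is smaller than $s/d$ whenever $s>d$.*

The network may have infinitely many parameters. Moreover, a larger exponent already fails before a time that does not depend on the number of parameters (Theorem 6). The limit is therefore not caused by a lack of capacity.

**Theorem 5** (A self-sharpening network)**.** *If $1\le a\le\sqrt{s/d}/256$, then some smooth network, trained by online backpropagation with a constant learning rate, achieves exponent $a$. This network has infinitely many parameters and is discontinuous in its input.*

As $s/d$ grows, the best exponent thus stays below $1$ for static codes, has order $\sqrt{s/d}$ for online backpropagation, and is $s/d$ for scheduled sharpening.

## 3 Methods

### 3.1 Targets and tuning curves

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $s=\ell+s'$ with an integer $\ell\ge0$ and $0<s'\le1$. The class $\mathcal C^s$ consists of the functions whose partial derivatives up to order $\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $s'$-Hölder with constant $1$.

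Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Our tuning curve of width $2^{-j}$ is

$$h_j(x)=\sum_{\omega\in\mathbb Z^d}\chi(2^{-j}\omega)\,e^{2\pi i\langle\omega,x\rangle}.$$

It has a bell shaped center and rapidly decaying side lobes.

### 3.2 Static codes and three-factor rules

A *bounded static code* is a measurable map $\phi$ from $\mathbb T^d$ to a separable Hilbert space $\mathcal H$ of activity patterns, scaled so that $\|\phi(x)\|\le1$. Its kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$. A three-factor rule starts from a fixed bounded function $f_0$ and adds $m_t\phi(x_t)$ to the readout weights. Thus

$$f_t=f_{t-1}+m_tK(x_t,\cdot),$$

where the $m_t$ are arbitrary real random variables.

The code is *homogeneous* if $K(x,x')=K(x-x')$. This covers every mixture of tuning shapes and widths in which the preferred inputs of each type of neuron cover the torus uniformly.

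### 3.3 The sharpening algorithm

The neuron with preferred input $y$ has a weight $w(y)\in\mathbb R^{d_B}$. During phase $j$ all neurons have the tuning curve $h_j$, and the network computes $h_j*w$. As in [1], the learner is told whether its error exceeds a threshold $\hat L$ of its own choice.

**Algorithm 1** (Sharpening algorithm). Hyper-parameters: $c_1$, $c_2$ and $\gamma_0=(s+2)\log2$.

Start with $w=0$. In phase $j=1,2,\dots$ set $\rho_j=c_12^{-js}$, and repeat the following steps $M_j=\lceil c_2\,j\,2^{jd}\rceil$ times.

1. Receive an input $x$. Draw a uniform unit vector $\xi\in\mathbb R^{d_B}$ and a uniform $U\in[0,1]$.
2. Emit the output $h_j*w(x)+\rho_j\xi$.
3. Receive $b=1$ if its distance from $f(x)$ exceeds $\hat L=2\rho_j\sqrt U$, and $b=0$ otherwise.
4. Set $Z=2d_B\rho_j\,b\,\xi$ and $w\leftarrow w-(\gamma_0/M_j)\,Z\,h_j(\cdot-x)$.

The phases follow [1]. Correcting the residual at increasing resolutions is also the principle of the multilevel methods in [8, 9], which use exact function values and the $L_2$ error. The signal $Z$ is a one-bit form of the perturbation estimators of [10, 11].

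### 3.4 Smooth networks and online backpropagation

A network is a function $F(\theta,x)$ that is differentiable in $\theta\in\mathcal H$ and measurable in $x$. Its *features* are $\phi(\theta,x)=\nabla_\theta F(\theta,x)$. It is *$B$-smooth* on a closed convex set $\Theta\subseteq\mathcal H$ if

$$\|\phi(\theta,x)\|\le1,\qquad\|\phi(\theta,x)-\phi(\theta',x)\|\le B\|\theta-\theta'\|$$

for all $\theta,\theta'\in\Theta$ and all $x$. Online backpropagation starts at a point $\theta_0\in\Theta$, which may be random but is independent of the target and the inputs. It computes $f_t=F(\theta_t,\cdot)$, where

$$\theta_t=\theta_{t-1}+m_t\,\phi(\theta_{t-1},x_t),\qquad m_t=\eta_t\big(f(x_t)-F(\theta_{t-1},x_t)\big).$$

The learning rates $\eta_t\in[0,1]$ form an arbitrary deterministic sequence. For such a learner, the event (1) includes the requirement that $\theta_t\in\Theta$ for all $t$.

Up to a rescaling of the parameters, the normalization says that $\eta_t\sup\|\nabla_\theta F\|^2\le1$. This is the condition that a step does not overshoot.

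Multi-layer perceptrons with twice continuously differentiable activations are smooth on compact parameter sets, after such a rescaling. For wide two-layer networks in the mean field scaling with bounded weights, $B$ does not depend on the width. We do not assume that the features stay close to their initial values.

## 4 Discussion

### 4.1 Sample efficiency of gradient descent

A network is called lazy if its features hardly change during training [12]. The proof of Theorem 4 shows that fast learning itself enforces laziness. Features move only in proportion to the error, so a rapidly decaying error leaves almost no movement for later. The features for fine details must then be present long before they are needed, and in the meantime they collect sampling noise.

The network of Theorem 5 reduces this noise by switching features on in one part of the input space with an error that is stored in another part. It is a proof of possibility and not a practical architecture.

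Abbe and Sandon [13] showed that SGD on specially designed networks can emulate efficient learning algorithms with polynomial overhead. Theorem 4 exhibits a polynomial loss that no smooth design avoids. Kornowski and Shamir [14] proved that guarantees at all times have a price in convex optimization, where it is logarithmic. For noisy regression, SGD on a growing set of features was studied in [15].

### 4.2 Scope and bio-plausibility

Algorithm 1 uses only presynaptic activity, an output perturbation and a global bit. Its tuning curves take negative values, which can be read as firing below baseline. Unlike [1], we use a linear readout in place of an output attractor, and a periodic input space. The algorithm needs to know $s$.

Our lower bounds do not cover replay or weight decay. Theorem 4 also does not cover momentum, data-dependent learning rates or ReLU units. We make no claim about learners that are judged only at one time known in advance.

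Theorem 4 concerns the largest error. If $s\ge1$ and the functions $F(\theta,\cdot)$ have a common Lipschitz constant, then an $L_2$ error $\varepsilon$ implies a largest error $O(\varepsilon^{2/(2+d)})$. The $L_2$ exponent is then at most $1+d/2$ times the bound of Theorem 4, which is still of order $\sqrt s$ for fixed $d$.

### 4.3 Functional role of tuning curve width

Theorems 1 and 3 support the proposal of [1] against a much larger class of alternatives. Under three-factor plasticity, no homogeneous mixture of widths can replace sharpening, for any smoothness or dimension.

Theorem 4 suggests in addition that, on very smooth tasks, efficient sharpening needs a drive other than the plain error gradient. Maturation or mere exposure could provide it. This interpretation fits the observation that passive experience also sharpens tuning in inferior temporal cortex [2].

### 4.4 Conclusion

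For $s>d$, one bit per sample with sharpening tuning curves yields a steeper guaranteed learning curve than exact targets with online backpropagation in any smooth network. Two questions remain open. The first is the constant in the square-root law, which lies asymptotically between $1/256$ and $1/\sqrt2$. The second is whether some smooth network attains the optimal exponent for $s\le d$.

# Supplementary Material

## A Mathematical analysis

### A.1 Formal statement of the speed limit

We prove Theorem 4 in the following stronger form.

**Theorem 6** (Speed limit, finite horizon)**.** *Let $a,B,C>0$ with $a(2a-1)>s/d$. There is a time $T=T(a,s,d,B,C)$ with the following property. For every $B$-smooth network, every initialization and every sequence of learning rates as in Section 3.4, there is a target $f\in\mathcal C^s$ for which the event*

$$\theta_t\in\Theta\quad\text{and}\quad\|f_t-f\|_\infty\le C(t+1)^{-a}\qquad\text{for all }0\le t\le T$$

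*has probability less than $0.9$.*

### A.2 Notation and preliminary lemmas

We write $\sigma=s/d$ and $e_t=f_t-f$. A run is *successful* if it satisfies the guarantee under discussion. The symbols $\lesssim$, $\asymp$ and $c$ refer to positive constants that depend only on $s,d,d_B,a,B,C$. In the proof of Theorem 2 they may also depend on the learner.

We use three standard facts.

- By Poisson summation and the inequalities of Jackson and Bernstein, $\Lambda:=\sup_j\|h_j\|_1<\infty$ and $\|h_j\|_\infty=h_j(0)\asymp2^{jd}$. Moreover, $\|f-h_j*f\|_\infty\lesssim2^{-js}$ for $f\in\mathcal C^s$, and $c2^{-js}h_j*v\in\mathcal C^s$ whenever $|v|\le1$.
- Consider a martingale that starts at $0$, has increments bounded by $R$, and has total conditional variance at most $V$. It ever reaches absolute value $y$ with probability at most $2\exp(-y^2/(2V+2Ry))$ [16].
- Let $X_u\in[0,1]$ be adapted, with conditional means $\bar X_u$. Then $\exp\sum(X_u-2\bar X_u)$ and $\exp\sum(\bar X_u/2-X_u)$ are supermartingales. Hence each of the following inequalities fails with probability at most $e^{-y/2}$:

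$$\sum X_u\le2\sum\bar X_u+y,\qquad\sum\bar X_u\le2\sum X_u+y. \tag{2}$$

**Lemma 7** (One bit suffices)**.** *Let $Z$ be generated as in Algorithm 1 with radius $\rho$. If the error $e(x)$ of the unperturbed output satisfies $|e(x)|\le\rho$, then the conditional mean of $Z$, given $x$ and the past, is $e(x)$.*

*Proof.* Given $\xi$, the bit is $1$ with probability $|e(x)+\rho\xi|^2/(4\rho^2)$. Since $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/d_B$, we get $\mathbb E[b\xi]=e(x)/(2d_B\rho)$. □

The next lemma is the energy inequality of the least mean squares rule [17].

**Lemma 8** (Energy inequality)**.** *Let $\|\phi\|\le1$, $\eta\in[0,1]$, $g\in\mathbb R$ and $p=\langle\delta,\phi\rangle$. Then*

$$\|\delta+\eta(g-p)\phi\|^2\le\|\delta\|^2+\eta(g^2-p^2).$$

*Proof.* The left-hand side is at most $\|\delta\|^2+2\eta(g-p)p+\eta(g-p)^2$. □

### A.3 Static codes

In both lower bounds we may assume $a<1$. One of the constant targets $\pm1$ has distance at least $1$ from $f_0$. On successful runs for this target, the error is at most $1/2$ at a constant time $t_0$. Since $|K|\le1$, these runs satisfy

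$$|m_r|\ge1/(2t_0)\quad\text{for some }r\le t_0. \tag{3}$$

**Lower bound in Theorem 1.** Scale the code so that $K(0)=1$. On successful runs,

$$|m_t|=|f_t(x_t)-f_{t-1}(x_t)|\lesssim t^{-a}.$$

No Fourier coefficient of $K$ vanishes, since otherwise the corresponding coefficient of $f_t$ could never change.

Let $J=2^{jd}$ be large and $g=h_j/h_j(0)$, so that $g(0)=1$ and $\|g\|_1\lesssim1/J$. Let $u$ be the real even trigonometric polynomial with $K*u=g$, and put $U=\|u\|_1$. Convolving the learning rule with $u$ shows that on successful runs, for all $y$,

$$\Big|u*(f-f_0)(y)-\sum_{t\le n}m_t\,g(y-x_t)\Big|\lesssim Un^{-a}. \tag{4}$$

Put $Q=n^{1-a}/J+Un^{-a}$. For fixed $y$, the sum $\sum_{t\le n}t^{-a}|g(y-x_t)|$ has mean $O(n^{1-a}/J)$. By Markov's inequality, it is at most twice its mean on some successful run. Since $u*(f-f_0)$ is deterministic, it follows that

$$\|u*(f-f_0)\|_\infty\lesssim Q\qquad\text{for all }f\in\mathcal C^s. \tag{5}$$

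Now take the target in (3). The sum $\sum_{r\le t_0}\sum_{t\le n,\,t\ne r}t^{-a}|g(x_r-x_t)|$ also has mean $O(n^{1-a}/J)$. Choose a successful run on which it is at most twice its mean, and evaluate (4) at the point $x_r$ from (3). Together with (5), this gives $Q\ge c$ for all $n\ge t_0$. For $n=\lfloor(cJ/2)^{1/(1-a)}\rfloor$ we conclude that $Q\le2Un^{-a}$.

Finally, apply (5) to the targets $0$ and $f=c'J^{-\sigma}h_{j+1}*\operatorname{sign}(u)$. As $h_{j+1}*u=u$, we have $u*f(0)=c'J^{-\sigma}U$. Therefore

$$J^{-\sigma}\lesssim n^{-a}\asymp J^{-a/(1-a)}.$$

Letting $j\to\infty$ gives $a/(1-a)\le\sigma$, that is, $a\le s/(s+d)$. □

**Upper bound in Theorem 1.** Let $\beta=s/(s+d)$, $a<\beta$ and $\lambda_j=2^{-j(d+s)}$. The population contains all translates of the tuning curves $\sqrt{c\lambda_j}\,h_j$, $j\ge0$. Its kernel $K=c\sum_j\lambda_jh_j*h_j$ satisfies

$$\hat K(\omega)=c\sum_j\lambda_j\chi(2^{-j}\omega)^2\asymp(1+|\omega|)^{-d-s}.$$

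Start at $f_0=0$ and use $m_t=-\eta_tZ_t$. Here $\eta_t=\eta_0/\log(t+2)$ with a small constant $\eta_0$, and $Z_t$ is the signal of Lemma 7 with radius $\rho_t=c_1t^{-a}$.

Let $\Pi_{r,t}$ be the Fourier multiplier $\prod_{r<u\le t}(1-\eta_u\hat K)$, and let $H=\sum_{r<u\le t}\eta_u$. We claim that

$$\|\Pi_{r,t}K\|_\infty\lesssim(1+H)^{-\beta},\qquad\|\Pi_{r,t}K\|_2^2\lesssim(1+H)^{-1-\beta},\qquad\|\Pi_{r,t}f\|_\infty\lesssim(1+H)^{-\beta}. \tag{6}$$

The first two bounds follow by summing Fourier coefficients over the shells $1+|\omega|\asymp2^j$, on which the multiplier is at most $e^{-cH\lambda_j}$.

For the third, split $f$ into $h_0*f$ and the pieces $(h_j-h_{j-1})*f$, which have size $O(2^{-js})$. On the $j$-th shell, the derivatives of order $\ell\le d+1$ of the multiplier are $O(2^{-j\ell}(1+H\lambda_j)^\ell e^{-cH\lambda_j})$. After a smooth cutoff to the shell, integration by parts shows that its convolution kernel has $L_1$ norm $O(e^{-cH\lambda_j/2})$. Summing over $j$ proves (6).

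Let $N_r$ be the $r$-th update of the readout function minus its conditional mean. If $\|e_{r-1}\|_\infty\le\rho_r$ for all $r\le t$, then Lemma 7 gives

$$e_t=-\Pi_{0,t}f+\sum_{r\le t}\Pi_{r,t}N_r .$$

For fixed $t$ and $x$, the partial sums of the last term form a martingale. We have $H\ge\eta_t(t-r)$. Treating $r\ge t/2$ and $r<t/2$ separately, and using $a<\beta$ in the second case, (6) bounds its increments and total conditional variance by

$$R\lesssim\frac{\eta_0^{1-\beta}\rho_t}{\log(t+2)},\qquad V\lesssim\frac{\eta_0^{1-\beta}\rho_t^2}{\log(t+2)} .$$

It therefore exceeds $\rho_{t+1}/4$ with probability at most $2(t+2)^{-c\eta_0^{\beta-1}}$.

By the decay of $\hat K$, the functions $\Pi_{r,t}K$ have a common Hölder modulus. So a grid of polynomially many points in $t$ determines the martingale term everywhere up to $\rho_{t+1}/4$. For small $\eta_0$, a union bound shows that this term is at most $\rho_{t+1}/2$ for all $t$ and $x$, with probability at least $0.9$. For large $c_1$, (6) gives the same bound for $\Pi_{0,t}f$. By induction, $\|e_t\|_\infty\le\rho_{t+1}$ for all $t$. □

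**Proof of Theorem 2.** We first show that (1) implies $\inf_x\|K(x,\cdot)\|_2>0$. Choose $M$ such that, for each of the targets $\pm1$, with probability at least $1/2$ the run is successful and $\max_{t\le t_0}|m_t|\le M$. For each $x$, one of these targets differs from $f_0(x)$ by at least $1$. On the corresponding event, $M\sum_{t\le t_0}|K(x,x_t)|\ge1/2$. Taking expectations gives $\|K(x,\cdot)\|_1\ge1/(4Mt_0)$.

It thus suffices to treat the $L_2$ error. The lower bound on $\|K(x,\cdot)\|_2$ gives $|m_t|\lesssim t^{-a}$ on successful runs. Let $\mathbf K$ be the integral operator with kernel $K$. Put $G=(\mathbf K+1/n)^{-1}$ and $q_x=GK(x,\cdot)$. Then $\langle q_x,v\rangle=(\mathbf KGv)(x)$, so

$$\int\langle q_x,v\rangle^2dx\le\|v\|_2^2 .$$

On successful runs,

$$\Big\|G(f-f_0)-\sum_{t\le n}m_tq_{x_t}\Big\|_2\lesssim n^{1-a}. \tag{7}$$

If a unit vector $v$ is independent of $x_t$, then $\mathbb E|\langle v,q_{x_t}\rangle|\le1$. Testing (7) against the direction of $G(f-f_0)$ and using Markov's inequality gives $\|G(f-f_0)\|_2\lesssim n^{1-a}$. Comparing with the target $0$, we also get $\|Gf\|_2\lesssim n^{1-a}$ for all $f\in\mathcal C^s$.

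Next, fix an index $r$ for which success and (3) hold with probability at least $0.9/t_0$. Test (7) against the direction of $q_{x_r}$. By Markov's inequality, $\|q_{x_r}\|_2\lesssim n^{1-a}$ with probability at least $c$. So there is a set $S$ of measure $|S|\ge c$ on which $\|q_x\|_2^2\lesssim n^{2-2a}$.

Let $\varphi_1,\dots,\varphi_J$ be the $J$ Fourier characters of lowest frequency. Their real and imaginary parts lie in $O(J^\sigma)\mathcal C^s$. Hence

$$\|\varphi_l-\mathbf KG\varphi_l\|_2=\|G\varphi_l\|_2/n\lesssim J^\sigma n^{-a}.$$

For $J=\lfloor c'n^{a/\sigma}\rfloor$ with small $c'$, this is at most $\sqrt{|S|}/2$. Since $|\varphi_l|=1$, it follows that $\int_S|\langle q_x,\varphi_l\rangle|^2dx\ge|S|/4$. Summing over $l$ and using Bessel's inequality gives $J\lesssim n^{2-2a}$. Thus $a/\sigma\le2-2a$, which is the claim. □

### A.4 Dynamic tuning width

We prove Theorem 3. Let $p_j=h_{j-1}*f$ and $\kappa=2^{-s}/(16\Lambda)$. Within phase $j$, write $\gamma=\gamma_0/M_j$. Let $v_i$ be the value of $w-p_j$ after $i$ steps, and let $N_i$ be the $i$-th update minus its conditional mean. Fix a small constant $\kappa'>0$. We show that, with probability at least $1-\delta$, the following three properties hold in every phase.

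1. $\|\sum_{l\le i}N_l\|_\infty\le\kappa'\rho_j$ for all $i\le M_j$.
2. If $\|v_0\|_\infty\le\rho_j/(4\Lambda)$, then throughout the phase the error is at most $\rho_j$ and $\|v_i-(1-\gamma)^iv_0\|_\infty\le\kappa\rho_j$.
3. $\|v_0\|_\infty\le\rho_j/(4\Lambda)$.

*Property 1:* At a fixed point and in a fixed coordinate, the increments are $O(\gamma\rho_j2^{jd})=O(\rho_j/(c_2j))$. The total conditional variance is $O(M_j\gamma^2\rho_j^2\|h_j\|_2^2)=O(\rho_j^2/(c_2j))$.

The partial sums are trigonometric polynomials of degree at most $2^{j+1}$. By Bernstein's inequality, their supremum is at most twice their maximum on a grid of $O(2^{jd})$ points. So the property fails with probability $O(2^{jd}e^{-cc_2j})$. For large $c_2$, these probabilities sum to at most $\delta$.

*Property 2:* At the start of the phase, $w$ and $p_j$ contain only frequencies $|\omega|\le2^j$. Thus $h_j*v_0=v_0$, and the error after $i$ steps is $h_j*v_i+p_j-f$. Put $y_i=v_i-(1-\gamma)^iv_0$. As long as the error is at most $\rho_j$, Lemma 7 gives

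$$y_i=y_{i-1}-\gamma\,h_j*h_j*y_{i-1}-\gamma\,h_j*(p_j-f)+N_i .$$

Summing and applying Gronwall's inequality yields

$$\|y_i\|_\infty\le e^{\gamma_0\Lambda^2}\big(\gamma_0\Lambda\|p_j-f\|_\infty+\kappa'\rho_j\big)\le\kappa\rho_j,$$

provided $\kappa'$ is small and $c_1$ is large. The next error is then at most $\rho_j/4+\Lambda\kappa\rho_j+\|p_j-f\|_\infty\le\rho_j$, and the claim follows by induction on $i$.

*Property 3:* For $j=1$ this holds if $c_1$ is large. Since $e^{-\gamma_0}=2^{-s}/4$, Property 2 gives $\|v_{M_j}\|_\infty\le2\kappa\rho_j$. For large $c_1$ we also have $\|p_{j+1}-p_j\|_\infty\le\kappa\rho_j$. So the next phase starts with $\|v_0\|_\infty\le3\kappa\rho_j\le\rho_{j+1}/(4\Lambda)$.

During phase $j$ we have $t+1\lesssim j2^{jd}$ and $j\lesssim\log(t+2)$, where the constants now depend on $\delta$. Hence $\rho_j\lesssim(\log(t+2)/(t+1))^\sigma$. □

### A.5 Lower bound for backpropagation

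We first outline the proof of Theorem 6. Fast learning freezes the features, and the final parameters are then almost determined at an early time. But the frozen features must already resolve details that are learned much later. Updates at different inputs therefore point in nearly independent directions and cannot cancel. These two facts are compatible only if the updates are smaller than assumed. Repeating the argument, we find that the network learns faster than its samples allow.

Assume that the event in Theorem 6 has probability at least $0.9$ for every target. On successful runs $|m_u|\le Cu^{-a}$. A run that would leave $\Theta$ is unsuccessful, and we stop it at its last point in $\Theta$.

**A random target.** Fix a smooth $g:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For $j\ge1$ and $i\in\{0,\dots,2^j-1\}^d$, let $g_{j,i}$ be the periodization of $g(2^jx-i)$. With independent fair bits $z_{j,i}$, put

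$$f=\sum_{j\ge1}\rho_j\sum_iz_{j,i}\,g_{j,i},\qquad\rho_j=c\,j^{-2}2^{-js}.$$

For small $c$ this function lies in $\mathcal C^s$. From now on, probabilities include the choice of $z$.

If $2^{jd}>2^dr$, then some $g_{j,i}$ vanishes at $x_1,\dots,x_r$. Flipping its bit leaves $\theta_r$ unchanged and moves the target by $\rho_j$. Hence, for every $r\ge2$,

$$\Pr\big(\|e_r\|_\infty\ge c\,r^{-\sigma}/\log^2r\big)\ge1/2. \tag{8}$$

This settles the case $a>\sigma$. So assume $a\le\sigma<a(2a-1)$, which implies $a>1$.

**Scales.** Fix $\epsilon>0$ with $(1+\epsilon)\sigma<a(2a-1)$. The letter $\tau$ always denotes a power of two that is at least a large constant $\tau_0$. Given $\tau$, let $j$ be minimal with $2^{jd}\ge\tau^{1+\epsilon}$, and put

$$J=2^{jd},\qquad\rho=\rho_j,\qquad n=\lceil\tau^{2a-1}\rceil .$$

The choice of $\epsilon$ and the inequality $a\le\sigma$ give

$$n^{-a}/\rho\to0\ \ (\tau\to\infty),\qquad n/J\ge\tau^{c},\qquad\sqrt\tau\,\rho\lesssim n^{-1/2}. \tag{9}$$

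We will repeatedly use the following consequence of smoothness. If $\theta',\theta''\in\Theta$ lie within distance $D$ of $\theta\in\Theta$, then

$$\big|F(\theta'',x)-F(\theta',x)-\langle\theta''-\theta',\phi(\theta,x)\rangle\big|\le BD\,\|\theta''-\theta'\|. \tag{10}$$

**Lemma 9** (Freezing)**.**

1. *On a successful run, $\|\theta_t-\theta_\tau\|\lesssim n^{-1/2}$ for $\tau\le t\le T$.*
2. *Let two successful runs have the same target and agree up to time $\tau$. If $\sum_{\tau<u\le t}(|m_u|+|m'_u|)\le\mu$, then $\|\theta_t-\theta_t'\|\lesssim\mu n^{-1/2}+\sqrt{\mu t^{-a}}$.*

*Proof.* Let $D$ be the diameter of $\{\theta_\tau,\dots,\theta_T\}$, attained by $\Delta=\theta_t-\theta_r$ with $r<t$. Then

$$D^2=\sum_{r<u\le t}m_u\langle\Delta,\phi(\theta_{u-1},x_u)\rangle .$$

By (10), each inner product has absolute value at most $2C\tau^{-a}+BD^2$. Hence $D^2\lesssim\tau^{1-a}(\tau^{-a}+D^2)$. For large $\tau_0$ the last term is absorbed, which proves the first claim.

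For the second, expand $\Delta=\theta_t-\theta'_t$ into the updates of both runs. By (10) and the first claim, $\|\Delta\|^2\lesssim\mu\,(t^{-a}+n^{-1/2}\|\Delta\|)$. □

**Lemma 10** (Stability)**.** *Let two successful runs have the same initialization and inputs, and targets $f$ and $f+v$. Put $p_u=F(\theta'_{u-1},x_u)-F(\theta_{u-1},x_u)$. Then, for $t\le T$,*

$$\|\theta'_t-\theta_t\|^2+\sum_{u\le t}\eta_up_u^2\lesssim\sum_{u\le t}\eta_uv(x_u)^2 .$$

*Proof.* Let $\delta_u=\theta'_u-\theta_u$. Let $\bar\phi$ be the average of $\phi(\cdot,x_u)$ over the segment from $\theta_{u-1}$ to $\theta'_{u-1}$, so that $p_u=\langle\delta_{u-1},\bar\phi\rangle$. Then

$$\delta_u=\delta_{u-1}+\eta_u\big(v(x_u)-p_u\big)\bar\phi+R_u,\qquad\|R_u\|\le B(|m_u|+|m'_u|)\,\|\delta_{u-1}\|.$$

Lemma 8 gives

$$\|\delta_u\|^2+\eta_up_u^2\le(1+2BCu^{-a})^2\big(\|\delta_{u-1}\|^2+\eta_uv(x_u)^2\big).$$

Since $a>1$, the product of the factors $(1+2BCu^{-a})^2$ is bounded. The claim follows by iteration. □

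**Three properties.** Given $\tau$, we whiten the features at time $\tau$:

$$\Sigma=\int\phi(\theta_\tau,x)\otimes\phi(\theta_\tau,x)\,dx,\qquad\psi(x)=(\Sigma+1/n)^{-1/2}\phi(\theta_\tau,x).$$

Put $V_r=\sum_{\tau<u\le r}m_u\psi(x_u)$. By construction,

$$\int\langle v,\psi(x)\rangle^2dx\le\|v\|^2\qquad\text{for all }v\in\mathcal H. \tag{11}$$

Let $T_0$ be any power of two, and let $T$ be large in terms of $T_0$.

1. There is an event $A_0$ of successful runs, with $\Pr(A_0)\ge0.67$, on which $\|\psi(x)\|^2\gtrsim J$ for all $x$ and all $\tau<T_0$.

For a power of two $t\le T_0$, say that an event $A\subseteq A_0$ has *decay $\alpha$ up to $t$* if on $A$

$$\sum_{\tau<u\le2\tau}m_u^2\lesssim\tau^{1-2\alpha}\qquad\text{for all }\tau<t .$$

Suppose that this holds with $\alpha\ge a$, and let $q>0$. Let $t'\le t$ be a power of two such that $t^{-a}\le\tau^{1-\alpha}/n$ for all $\tau<t'$.

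2. There is an event $A'\subseteq A$, with $\Pr(A\setminus A')\le q$, on which $\|V_r\|\lesssim\tau^{1-\alpha}$ for all $\tau<t'$ and $\tau\le r\le2\tau$.
3. There is an event $A''\subseteq A'$, with $\Pr(A'\setminus A'')\le q$, that has decay $\alpha+\epsilon/4$ up to $t'$.

The constants in Properties 2 and 3 may depend on $q$, on $\alpha$ and on the constant in the assumed decay. They do not depend on $t$, $t'$, $T_0$ or $T$.

We first derive the theorem. The event $A_0$ has decay $a$ up to $T_0$. Choose an integer $R$ with $a+R\epsilon/4\ge\sigma+2$, and let $q=0.05/R$. Choose powers of two $r<T_R<\dots<T_0$, each large in terms of the preceding one.

Applying Property 3 a total of $R$ times gives an event of probability at least $0.57$ with decay $\sigma+2$ up to $T_R$. Since $F$ is $1$-Lipschitz in $\theta$, on this event

$$\|e_r\|_\infty\le\sum_{r<u\le T_R}|m_u|+CT_R^{-a}\lesssim r^{-\sigma-1}.$$

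For a large constant $r$, this contradicts (8). All choices depend only on $a,s,d,B,C$. It remains to prove the properties.

*Property 1:* Let $H_t=\sum_{u\le t}\eta_u$. We first show that $H_T$ is large. Fix any level $l$, and compare the targets $0$ and $\rho_lg_{l,0}$ on the same inputs. With positive probability both runs succeed and $\sum_{u\le T}\eta_ug_{l,0}(x_u)^2\lesssim2^{-ld}H_T$. If $T$ is large in terms of $l$, their final parameters differ by at least $\rho_l/2$. Lemma 10 then gives $H_T\gtrsim2^{ld}$. Hence, for large $T$ and every $\tau<T_0$, there is a time $n'\le T$ with $2n\le H_{n'}\le2n+1$.

Fix $\tau$ and $i$. Let $\theta^i$ denote the run in which the bit $z_{j,i}$ is flipped, and put

$$P_u(x)=\min\Big\{1,\ \big(F(\theta^i_{u-1},x)-F(\theta_{u-1},x)\big)^2/(4\rho^2)\Big\}.$$

By (2), except with probability $2e^{-n/(2J)}$,

$$\sum_{u\le n'}\eta_ug_{j,i}(x_u)^2\lesssim\frac nJ,\qquad\sum_{u\le n'}\eta_u\int P_u\le2\sum_{u\le n'}\eta_uP_u(x_u)+\frac nJ. \tag{12}$$

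Let $E$ be the event that the run is successful and (12) holds for all $\tau<T_0$ and all $i$. By (9) and a union bound, $\Pr(E)\ge0.89$ if $\tau_0$ is large.

Let $\mathcal G_l$ be generated by $\theta_0$, all inputs, and the bits of the levels below $l$. Define $A_0$ as the part of $E$ on which $\Pr(E\mid\mathcal G_l)>1/2$ for all $l$. By Doob's maximal inequality, $\Pr(A_0)\ge0.89-0.22=0.67$.

Fix a run in $A_0$, together with $\tau$ and $i$. Flipping $z_{j,i}$ preserves the conditional distribution given $\mathcal G_j$. As $\Pr(E\mid\mathcal G_j)>1/2$, there are two runs $\theta',\theta''$ in $E$ whose targets satisfy $f''=f'+\rho g_{j,i}$ and agree with $f$ below level $j$. They have the same initialization and inputs as our run.

We have $\|f'-f\|_\infty\lesssim\rho$, and likewise for $f''$. Lemma 10 at time $\tau$, (9) and Lemma 9 therefore give

$$\|\theta'_u-\theta_\tau\|+\|\theta''_u-\theta_\tau\|\lesssim n^{-1/2}\qquad(\tau\le u\le T). \tag{13}$$

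Now apply Lemma 10 to $\theta'$ and $\theta''$. With (12) for the run $\theta'$, it yields

$$\|\theta''_u-\theta'_u\|^2\lesssim\rho^2n/J\quad(u\le n'),\qquad\sum_{u\le n'}\eta_u\int P_u\lesssim n/J .$$

Since $\sum_{n<u\le n'}\eta_u\ge n$, some $u\in(n,n']$ has $\int P_u\lesssim1/J$. For this $u$, define

$$w=\frac{\theta''_{u-1}-\theta'_{u-1}}\rho,\qquad W(x)=\frac{F(\theta''_{u-1},x)-F(\theta'_{u-1},x)}\rho .$$

Both runs are successful, so $\|W-g_{j,i}\|_\infty\le2Cn^{-a}/\rho\le1/4$ by (9). In particular the truncation in $P_u$ is inactive, and $\|W\|_2^2\lesssim1/J$. By (10), (13) and $\|w\|^2\lesssim n/J$,

$$|\langle w,\phi(\theta_\tau,x)\rangle-W(x)|\lesssim J^{-1/2}\qquad\text{for all }x .$$

It follows that $\langle w,(\Sigma+1/n)w\rangle\lesssim1/J$. It also follows that $\langle w,\phi(\theta_\tau,x)\rangle\ge1/2$ wherever $g_{j,i}(x)=1$. At these points, the Cauchy–Schwarz inequality gives $\|\psi(x)\|^2\gtrsim J$. Every $x$ is such a point for some $i$.

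*Property 2:* Let $\mathcal F_r$ be generated by $z$, $\theta_0$ and $x_1,\dots,x_r$. Let $A'$ be the part of $A$ on which $\Pr(A\mid\mathcal F_r)\ge q$ for all $r$. Stopping at the first violation shows that $\Pr(A\setminus A')\le q$.

Fix $\tau<t'$ and put $\mu=\tau^{1-\alpha}$. On $A$, the Cauchy–Schwarz inequality in each dyadic block gives $\sum_{\tau<u\le t}|m_u|\lesssim\mu$. By the first part of Lemma 9,

$$\Big\|\theta_t-\theta_\tau-\sum_{\tau<u\le t}m_u\phi(\theta_\tau,x_u)\Big\|\lesssim\mu n^{-1/2}.$$

Consider two runs in $A$ that have the same target and agree up to time $\tau$. The second part of Lemma 9 and the choice of $t'$ give $\|\theta_t-\theta'_t\|\lesssim\mu n^{-1/2}$. Whitening increases norms by a factor of at most $\sqrt n$. Therefore

$$\|V_t-V'_t\|\lesssim\mu. \tag{14}$$

Let $\tau\le r\le2\tau$, and let $v$ be an $\mathcal F_r$-measurable unit vector. Use Cauchy–Schwarz in each block $(\tau',2\tau']$, together with (11). This gives

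$$\mathbb E\big[1_A\,|\langle v,V_t-V_r\rangle|\ \big|\ \mathcal F_r\big]\lesssim\sum_{\tau'\ge\tau}(\tau')^{1/2-\alpha}(\tau')^{1/2}\lesssim\mu .$$

On $A'$ we conclude that $\|\mathbb E[V_t-V_r\mid\mathcal F_r,A]\|\lesssim\mu/q$. The case $r=\tau$ gives the same bound for $\mathbb E[V_t\mid\mathcal F_\tau,A]$.

Finally, average (14), drawing the first run conditionally on $\mathcal F_r$ and $A$, and the second conditionally on $\mathcal F_\tau$ and $A$. We obtain

$$\big\|V_r+\mathbb E[V_t-V_r\mid\mathcal F_r,A]-\mathbb E[V_t\mid\mathcal F_\tau,A]\big\|\lesssim\mu .$$

Hence $\|V_r\|\lesssim\mu$ on $A'$.

*Property 3:* Let $M\asymp\tau^{1-\alpha}$ be the bound from Property 2. The bound on $\psi$ in Property 1 is an $\mathcal F_\tau$-measurable event that contains $A_0$. Condition on $\mathcal F_\tau$, and assume that it holds.

Let $\tilde m_u=m_u$ if $\|V_r\|\le M$ for all $\tau\le r\le u$, and $\tilde m_u=0$ otherwise. The corresponding sums $\tilde V_u$ always have norm at most $M$. We have

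$$\sum_{\tau<u\le2\tau}\tilde m_u^2\|\psi(x_u)\|^2=\|\tilde V_{2\tau}\|^2-2\sum_{\tau<u\le2\tau}\tilde m_u\langle\tilde V_{u-1},\psi(x_u)\rangle .$$

Let $S$ be the conditional mean of $\sum_{\tau<u\le2\tau}\tilde m_u^2$, which is finite. Since $x_u$ is independent of $\tilde V_{u-1}$, Cauchy–Schwarz and (11) give

$$cJS\le M^2+2M\sqrt{\tau S}.$$

As $\tau\le J$, this implies $S\lesssim M^2/J\lesssim\tau^{1-2\alpha-\epsilon}$.

On $A'$ we have $\tilde m_u=m_u$. By Markov's inequality, the part of $A'$ on which $\sum_{\tau<u\le2\tau}m_u^2>C'\tau^{1-2\alpha-\epsilon/2}$ has probability $O(\tau^{-\epsilon/2}/C')$. For large $C'$, the sum over all powers of two $\tau$ is at most $q$. This proves Property 3, and with it Theorems 6 and 4. □

### A.6 A self-sharpening network

We prove Theorem 5. The input space is divided into regions, which receive finer features in turn. Each set of features is switched on by a *timer*. A timer is a small deliberate error on a tiny cube in another region. It has no effect on learning until a sample falls into that cube, and the resulting gradient step opens a gate.

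**Construction.** Let $k$ be the least integer with $4^{k-1}\ge8a$. Then $k\ge3$ and $4^k<128a$. Let $n_0$ be a large power of $2^{4d}$, and put $n_i=n_0^{4^i}$. Cut the torus into half-open dyadic cubes of volume $1/n_{-1}$. Distribute them among $k$ nonempty regions, indexed modulo $k$. Define

$$J_i=\begin{cases}n_{-1}&i<0,\\ n_{i+k-1}&i\ge0,\end{cases}\qquad\qquad\rho_i=\begin{cases}1/2&i<0,\\ n_0^{-i-1}&0\le i\le2k-2,\\ n_{i+1}^{-a}&i\ge2k-1.\end{cases}$$

For $i\ge-k$, let $\mathcal V_i$ consist of the functions that vanish outside region $i$ and are polynomials of degree less than $s$ on each dyadic cube of volume $1/J_i$. Let $\phi_i(x)$ be the vector of values of an orthonormal basis of $\mathcal V_i$, multiplied by $\sqrt{c/J_i}$ so that $\|\phi_i(x)\|\le1$. By Taylor's theorem, some $P_i\in\mathcal V_i$ approximates $f$ on region $i$ within $\varepsilon_i=c'J_i^{-\sigma}$.

For $i\ge0$, choose disjoint dyadic cubes $Q_i$ of volume $n_i^{-2}$, with $Q_i$ in region $i+1$. Let $\Gamma:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0.9]$ and to $0$ on $[1,\infty)$. The network has weights $w_i$ and timers $u_i$, with the $\ell_2$ norm, and computes

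$$F(\theta,x)=\sum_{-k\le i<0}\tfrac12\langle w_i,\phi_i(x)\rangle+\sum_{i\ge0}\Big(\tfrac12u_i1_{Q_i}(x)+\rho_i\,\Gamma(u_i/\rho_i)\,\langle w_i,\phi_i(x)\rangle\Big).$$

We start at $w_i=0$ and $u_i=\rho_i$, and use $\eta_t=1$. Let $\Theta$ be given by $\|w_i\|\le\rho_i$ for all $i\ge0$. On $\Theta$ the squared gradient norm is at most $1/2+O(\rho_0)\le1$. The Hessian is block diagonal with bounded blocks. So the network is smooth.

For $i\ge0$ we have $\rho_{i+1}\le\rho_i/n_0$. Moreover, for $i>-k$ and $N=n_{i+k}$,

$$J_i\le N^{1/4},\qquad\rho_i^{-2}\le N^{1/4},\qquad N^2\varepsilon_{i-k}\le\rho_{i+k-1}. \tag{15}$$

The second inequality follows from the choice of $k$. For large $n_0$, the third holds for $i\ge k$ if $\sigma\ge4^{k+1}(a+3)$, and for $i<k$ if $\sigma\ge3\cdot4^{2k}$. Both conditions follow from $\sigma\ge(256a)^2$.

**The idealized process.** Timer $i$ *fires* when a sample first falls into $Q_i$. This happens in the time interval $(n_i,n_i^3]$, except with probability $2/n_i$. We work on the event that all timers fire in these intervals.

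We analyze the process in which gate $i$ is fixed at $0$ up to and including the firing step, and at $1$ afterwards. At the end we check that it coincides with backpropagation.

In this process each region runs linear SGD on its *active* parameters. These are its weights that have an open gate or no gate, and those of its timers that have fired or are firing. Let $P_l$ be the approximant of its finest active level. Let $\mathcal M$ be the affine space of active parameter vectors that represent $P_l$. By Lemma 8, every $\theta^*\in\mathcal M$ satisfies

$$\|\theta_t-\theta^*\|^2\le\|\theta_{t-1}-\theta^*\|^2+\varepsilon_l^2-p_t^2. \tag{16}$$

Here $\theta$ is restricted to the active parameters of the region, and $p_t$ is the value at $x_t$ of the function represented by $\theta_{t-1}-\theta^*$.

For $i>-k$, *cycle $i$* of region $i$ is the time interval $(n_{\max(i,0)},N]$, where $N=n_{i+k}$. During this cycle, gate $i$ opens (if $i\ge0$), and later timer $i+k-1$ fires inside the region. Write $\rho=\rho_{i+k-1}$ and $\varepsilon=\varepsilon_{i-k}$. We show the following by induction over the cycles of a region.

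1. At the start of the cycle, the distance to $\mathcal M$ is at most $N\varepsilon$.
2. During the cycle, the error in the region is at most $2\rho$. Each weight vector and each older timer of the region moves by at most $2\rho$. After firing, $|u_{i+k-1}|\le0.88\rho$.
3. At the end of the cycle, the distance to $\mathcal M$ is at most $N\varepsilon_i$, except with probability $1/N$.

*Property 2:* By Property 1, we can choose $\theta^*\in\mathcal M$ within $N\varepsilon$ of the starting point. When gate $i$ opens, we have $w_i=0$. We extend $\theta^*$ by the vector $w_i^*$ that represents $P_i-P_{i-k}$. By (15), its norm is $O(\varepsilon\sqrt{J_i}/\rho_i)$, which is at most $N\varepsilon$. By (16), the distance to $\theta^*$ stays below $2N\varepsilon\le\rho/100$ until the timer fires.

At that step, extend $\theta^*$ by the timer value $0$. The timer itself has the value $\rho$, so $p_t\ge0.49\rho$. By (16), for the rest of the cycle the squared distance is at most

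$$\rho^2(1+10^{-4}-0.49^2)+N\varepsilon^2\le0.77\rho^2 .$$

This gives the bounds on the timer and on the movements. The error is at most the distance to $\theta^*$, plus $\varepsilon$, plus $\rho/2$ for the timers that have not yet fired.

*Property 3:* After time $N^{3/4}$, the active features span $\mathcal V_i+\mathbb R1_Q$, where $Q=Q_{i+k-1}$. Indeed, the older levels and the indicators of the older timers of the region lie in $\mathcal V_i$.

For $v\in\mathcal V_i$ we have $\|v1_Q\|_2^2\lesssim J_i|Q|\,\|v\|_2^2$, which is at most $\|v\|_2^2/4$. Hence a function $p=v+\beta1_Q$ satisfies $\|v\|_2+|\beta|\,|Q|^{1/2}\lesssim\|p\|_2$. It is therefore represented by a parameter vector of squared norm

$$O\big(J_i/\rho_i^2+1/|Q|\big)\,\|p\|_2^2=O(\sqrt N)\,\|p\|_2^2 .$$

Let $D_t$ be the distance to $\mathcal M$ when SGD continues from time $N^{3/4}$ with these features. By (16),

$$\mathbb ED_t^2\le(1-cN^{-1/2})\,\mathbb ED_{t-1}^2+\varepsilon_i^2 .$$

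At least $N/2$ steps remain, so $\mathbb ED_N^2\lesssim\sqrt N\varepsilon_i^2$. Markov's inequality proves the property.

*Property 1:* For later cycles this follows from Property 3 of the preceding cycle. For the first cycle, apply the same recursion to the first $n_0$ steps, in which only the ungated level is active. The initial squared distance is $O(n_{-1})$. So the distance at time $n_0$ is at most $n_0\varepsilon_{-1}$, except with probability $1/n_0$.

**Conclusion.** The exceptional probabilities sum to less than $0.1$ for large $n_0$. Sum the movements in Property 2 over the cycles, using $\rho_{i+1}\le\rho_i/n_0$. This shows that $\|w_i\|\le\rho_i$ at all times for $i\ge0$, and that $|u_i|\le0.9\rho_i$ at all times after timer $i$ has fired.

Thus the parameters stay in $\Theta$, and every gate has the assumed value and derivative zero. By induction on $t$, backpropagation on $F$ coincides with the idealized process.

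In every cycle $i\ge k$, the error at time $t$ is at most $2\rho_{i+k-1}=2n_{i+k}^{-a}\le2t^{-a}$. At the finitely many earlier times it is bounded by a constant. Hence (1) holds. □
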